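# The Exact Approximation Threshold for Monotone Submodular Continuous Maximization over Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the maximization of a monotone submodular continuous function, which need not have diminishing returns, over the convex hull of given points. Without diminishing returns, guarantees were known only for orthogonal points. Let $d$ be the largest number of points that are positive in a common coordinate. For every $d$, every submodularity ratio $\alpha$ and every DR-submodularity ratio $\beta$, we show that the optimal polynomial-time approximation ratio is $1-e^{-\alpha\kappa_d(\beta/\alpha)}$, where $\kappa_d$ is the value of an explicit game. A derivative-free greedy algorithm comes within any $\epsilon$ of this ratio, and exceeding it by $\epsilon$ is NP-hard. For general submodular functions the ratio is $1-e^{-1/\Lambda_d}$, where $\Lambda_1=1$, $\Lambda_2=2$, $\Lambda_3\approx2.746$ and $\Lambda_d\sim\ln d$. The hardness result uses only Label Cover when $\beta=0$, and the recent proof of the Unique Games Conjecture when $\beta>0$.

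## 1 Introduction

For set functions, submodularity and diminishing returns are the same property. Under a size constraint, the greedy algorithm achieves the ratio $1-1/e$ for monotone submodular functions (Nemhauser et al., 1978), and improving it is NP-hard (Feige, 1998). On the integer lattice the two properties separate, and the stronger one is called DR-submodularity. A single budget constraint can still be handled with the weaker one, by a greedy algorithm that adds several copies of an element at once (Alon et al., 2012; Soma et al., 2014).

In continuous domains, the DR-submodular case is well understood. The ratio $1-1/e$ is attainable under convex constraints, from gradients (Bian et al., 2017) or from function values (Zhang et al., 2018; Chen et al., 2020). Zhang et al. (2018) considered a polytope given by its vertices. They described an objective by a submodularity ratio $\alpha$ and a DR-submodularity ratio $\beta\le\alpha$, the latter extending a notion of Hassani et al. (2017). Their algorithm LDGM achieves $1-e^{-\beta}$. As a function of $\beta$ alone, this is optimal in the oracle model (Harshaw et al., 2019; Pedramfar & Aggarwal, 2027).

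However, any objective with an activation threshold has $\beta=0$. This includes the generalized coverage and summarization objectives of Bian et al. (2017), and much less is known for such functions. Niazadeh et al. (2018) treated non-monotone functions on a box. Zhang et al. (2018) obtained $(\alpha/2)(1-e^{-\alpha})$ when the maximal vertices are pairwise orthogonal. Feldman and Karbasi (2020) obtained $1-1/e-\epsilon$ for $\alpha=1$ under one linear constraint, which is again an orthogonal case. To our knowledge, no nontrivial guarantee was known for non-orthogonal vertices.

The obstacle is easy to see in budget allocation. Let the vertices be channels, and let the coordinates be the exposures of customers. Orthogonality means that no customer is reached by two channels. Without it, two channels may together push a customer past a threshold that neither reaches alone, so the objective is no longer submodular in the budgets.

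We determine the exact cost of this effect. The *overlap* $d$ is the largest number of vertices that are positive in a common coordinate. Our main results are as follows.

- For all fixed $\alpha,\beta,d$, a derivative-free algorithm achieves the ratio $1-e^{-\alpha\kappa_d(\beta/\alpha)}-\epsilon$ in polynomial time (Theorem 1).
- For all fixed $\alpha,\beta,d$, it is NP-hard to achieve $1-e^{-\alpha\kappa_d(\beta/\alpha)}+\epsilon$ (Theorem 3).
- The threshold equals $1-e^{-\alpha}$ for $d=1$ and $1-e^{-\alpha/\Lambda_d}$ for $\beta=0$. It tends to $1-e^{-\beta}$ as $d\to\infty$, even when $\alpha=1$. Its order is always $\beta+\alpha/\ln(d+1)$ (Theorem 4).
- For unbounded $d$, one greedy run achieves $\Omega(\alpha/\ln(d+1))$ if the vertices are 0/1 vectors, or if the benchmark must leave a constant fraction of the budget unused (Theorem 2). With neither condition, even the ratio $d^{-1+\epsilon}$ is NP-hard (Proposition 1).

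Section 2 defines the problem and the threshold. Section 3 presents the algorithm, Section 4 proves its optimality, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Monotone Submodular Continuous Maximization

**Notation.** Vectors are compared coordinate-wise. We write $\wedge$ and $\odot$ for the coordinate-wise minimum and product, $\boldsymbol\chi_i$ for the $i$-th unit vector, and $s_+=\max\{s,0\}$. The probability simplex in $\mathbb R^d$ is $\Delta_d$. The vector $\mathbf y^{<i}$ keeps the first $i-1$ entries of $\mathbf y$ and is zero elsewhere, and $\mathbf y^{\le i}$ keeps the first $i$.

We consider monotone functions $f$ on a box $[\mathbf 0,\bar{\mathbf x}]\subseteq\mathbb R^n_+$ with $f(\mathbf 0)=0$. The word "continuous" refers to the domain, and $f$ may have jumps.

**Definition 1 (Ratios; Zhang et al., 2018).** Let $0\le\beta\le\alpha\le1$ and $\alpha>0$. The class $\mathcal F(\alpha,\beta)$ consists of those $f$ such that, for all $\mathbf x\le\mathbf y$, $i\in[n]$ and $s\ge0$ for which the arguments lie in the domain,

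$$f(\mathbf x+s\boldsymbol\chi_i)-f(\mathbf x)\ge\alpha\,\big(f(\mathbf y+s\boldsymbol\chi_i)-f(\mathbf y)\big)\quad\text{if }x_i=y_i,\tag{1}$$

$$f(\mathbf x+s\boldsymbol\chi_i)-f(\mathbf x)\ge\beta\,\big(f(\mathbf y+s\boldsymbol\chi_i)-f(\mathbf y)\big).\tag{2}$$

Thus $\mathcal F(1,0)$ is the class of monotone submodular functions, and $\mathcal F(1,1)$ is that of monotone DR-submodular functions.

**Remark 1.** We extend $f$ to $\mathbb R^n_+$ by $f(\mathbf x)=f(\mathbf x\wedge\bar{\mathbf x})$. This preserves (1) and (2), since the clipped step at $\mathbf x$ is at least as long as that at $\mathbf y$, with equality if $x_i=y_i$.

**Definition 2 (Overlap).** A set $E=\{\mathbf e_1,\dots,\mathbf e_m\}\subseteq\mathbb R^n_+$ has overlap at most $d$ if $|\{j:e_{ji}>0\}|\le d$ for every $i\in[n]$.

Overlap one is the same as orthogonality. Dominated points may be deleted from $E$ before the overlap is measured.

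**Definition 3 (The Problem).** Given $E$ and a value oracle for $f\in\mathcal F(\alpha,\beta)$, maximize $f$ over $\mathcal P=\mathrm{conv}(E)$.

Let $\mathrm{OPT}$ be the optimal value. Let $\mathrm{OPT}_l$ be the largest value at a lattice point $\sum_jk_j\mathbf e_j/l$, where $k_j\in\mathbb Z_+$ and $\sum_jk_j=l$. Suppose that $f$ is $L$-Lipschitz on $\mathcal P$ and that $\|\mathbf x\|\le D$ on $\mathcal P$. Rounding the optimal weights up or down while preserving their sum then gives

$$\mathrm{OPT}_l\ge\mathrm{OPT}-mDL/l,\tag{3}$$

as in Zhang et al. (2018). Our guarantees relative to $\mathrm{OPT}_l$ need no such assumption.

**Definition 4 (The Threshold).** Fix $b\in[0,1]$. For $t\in[0,1)$, the *ramp* $\varphi_t:\mathbb R_+\to[0,1]$ is

$$\varphi_t(s)=\frac{b\min\{s,1\}+(1-b)(\min\{s,1\}-t)_+}{1-(1-b)t}.$$

For a probability distribution $\mu$ of $(t,\mathbf p)\in[0,1)\times\Delta_d$, let $h_\mu(r)=\mathbb E_\mu\sum_{k=1}^d\varphi_t(rp_k)$. Define

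$$\kappa_d(b)=\inf_\mu\,\sup_{r>0}\frac{h_\mu(r)}{r},\qquad\rho(\alpha,\beta,d)=1-e^{-\alpha\kappa_d(\beta/\alpha)}.$$

A ramp vanishes at 0, is convex on $[0,1]$, and equals 1 afterwards. Its slope before $t$ is $b$ times its slope between $t$ and 1.

In this game, $\varphi_t$ is the response of one coordinate, and $p_k$ is the share of that coordinate which its $k$-th vertex supplies in an optimal solution. The algorithm tries each vertex alone, with $r$ times its optimal weight, and $h_\mu(r)/r$ is its gain per unit cost. Whenever $\alpha$ and $\beta$ are given, we write $b=\beta/\alpha$ and $\kappa=\kappa_d(b)$.

**Lemma 1.** For every $\mu$, the supremum of $h_\mu(r)/r$ is attained in $[1,d^2]$. The infimum defining $\kappa_d(b)$ is unchanged if $\mu$ must have finite support, rational atoms and rational probabilities.

## 3 The Proposed Approach

Algorithm 1, the Seeded Jump Greedy (SJG) algorithm, starts from every lattice point that uses few vertices. It then repeatedly takes the affordable jump along one vertex with the largest gain per unit cost.

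The jump rule is that of Alon et al. (2012) and of the algorithm LDGM-G of Zhang et al. (2018). Enumerating starting points follows Sviridenko (2004). What is new is the analysis for overlapping vertices.

> **Algorithm 1** SJG Algorithm
>
> **Input:** a monotone function $f$ and $E=\{\mathbf e_1,\dots,\mathbf e_m\}$
>
> **Parameter:** positive integers $l,q,H$
>
> **Output:** $\mathbf x\in\mathcal P$
>
> 1. **for** each $\mathbf k\in\mathbb Z_+^m$ with $\sum_jk_j\le l$ and at most $H$ nonzero entries **do**
> 2. &emsp;$\mathbf x:=\sum_jk_j\mathbf e_j/l$ and $K:=q(l-\sum_jk_j)$
> 3. &emsp;**while** $K>0$ **do**
> 4. &emsp;&emsp;choose $j\in[m]$ and $k\in[K]$ maximizing $\big(f(\mathbf x+\frac{k}{ql}\mathbf e_j)-f(\mathbf x)\big)/k$
> 5. &emsp;&emsp;$\mathbf x:=\mathbf x+\frac{k}{ql}\mathbf e_j$ and $K:=K-k$
> 6. **return** the best of the final points $\mathbf x$

Every final point has total weight exactly 1, and so lies in $\mathcal P$.

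### 3.1 Approximation Guarantee

**Theorem 1.** Let $f\in\mathcal F(\alpha,\beta)$, let $E$ have overlap at most $d$, and let $0<\epsilon<1/2$. With $q=\lceil1/\epsilon\rceil$ and $H=d^2\lceil d/(\alpha\epsilon)\rceil$, SJG uses $O((ml+1)^Hm\,q^2l^2)$ function values and finds $\mathbf x\in\mathcal P$ with

$$f(\mathbf x)\ge(1-2\epsilon)\,\rho(\alpha,\beta,d)\cdot\mathrm{OPT}_l.$$

Under the assumptions of (3), $\mathrm{OPT}_l$ may be replaced by $\mathrm{OPT}-mDL/l$.

The proof rests on three lemmas. For $\mathbf z,\mathbf y\ge\mathbf 0$, define

$$c_i(\mathbf z,\mathbf y)=f(\mathbf z+\mathbf y^{\le i})-f(\mathbf z+\mathbf y^{<i}).$$

These numbers are nonnegative and sum to $f(\mathbf z+\mathbf y)-f(\mathbf z)$. Lemma 2 shows that ramps are the worst possible responses. It is the only place where the two ratios interact.

**Lemma 2.** Let $f\in\mathcal F(\alpha,\beta)$ and $\mathbf z,\mathbf y\ge\mathbf 0$, and let $S\subseteq[0,1]$ be finite. There are finitely supported distributions $\mu_1,\dots,\mu_n$ on $[0,1)$ such that, for all $\mathbf s\in S^n$,

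$$f(\mathbf z+\mathbf s\odot\mathbf y)-f(\mathbf z)\ge\alpha\sum_ic_i(\mathbf z,\mathbf y)\,\mathbb E_{t\sim\mu_i}\varphi_t(s_i).$$

The usual greedy analysis bounds the gain of a sum by the gains of its terms, which is impossible here. Lemma 3 restores such a bound after all terms are stretched by one common factor.

**Lemma 3.** Let $f\in\mathcal F(\alpha,\beta)$ and $\mathbf z\ge\mathbf 0$. Let $\mathbf y=\sum_j\mathbf v_j$, where the vectors $\mathbf v_j\ge\mathbf 0$ have overlap at most $d$. For every positive integer $q$, some multiple $r\in[1,d^2]$ of $1/q$ satisfies

$$\sum_j\big(f(\mathbf z+r\mathbf v_j)-f(\mathbf z)\big)\ge r\cdot\frac{q\,\alpha\kappa}{q+1}\,\big(f(\mathbf z+\mathbf y)-f(\mathbf z)\big).$$

Stretched jumps may not fit in the remaining budget. Lemma 4 makes room for them by deleting a block of vertices from the benchmark at little loss.

**Lemma 4.** Let $f\in\mathcal F(\alpha,\beta)$, let $E$ have overlap at most $d$, and let $\mathbf x=\sum_j\lambda_j\mathbf e_j$ with $\lambda_j\ge0$. Among any $N$ disjoint subsets of $[m]$, there is one, $Q$, with

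$$f\Big(\mathbf x-\sum_{j\in Q}\lambda_j\mathbf e_j\Big)\ge\Big(1-\frac{d}{\alpha N}\Big)f(\mathbf x).$$

To prove Theorem 1, we delete a block of heavy vertices from an optimal lattice point and use the still heavier ones as the starting point. Lemma 3 is then applied to the lighter ones in each iteration.

### 3.2 Discussion

The exponent of the running time grows with $d$. For large overlap, one can instead run lines 3–5 once, from $\mathbf x=\mathbf 0$ with $q=1$ and $K=l$, and return the better of the result and the best point of $E$. We call this the *single-run* algorithm. It uses $O(ml^2)$ function values and needs none of $\alpha,\beta,d$.

**Theorem 2.** Let $f\in\mathcal F(\alpha,0)$, and let $E$ have overlap at most $d$. Let $\mathbf y=\sum_j\lambda_j\mathbf e_j$, where the $\lambda_j\ge0$ are multiples of $1/l$ with sum at most 1, and let $0<\sigma\le1$. Suppose that $\sum_j\lambda_j\le1-\sigma$, or that $E\subseteq\{0,1\}^n$ and $\sigma=1$. The single-run algorithm finds $\mathbf x\in\mathcal P$ with

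$$f(\mathbf x)\ge\frac{\alpha\sigma}{20\log_2(16d/\sigma)}\,f(\mathbf y).$$

Some condition of this kind is necessary when $d$ is part of the input.

**Proposition 1.** For every $\epsilon>0$, achieving the ratio $d^{-1+\epsilon}$ with unbounded $d$ is NP-hard. This holds for $E\subseteq\{0,1,2\}^n$ and separable monotone functions with polynomially bounded Lipschitz constant.

## 4 Analysis of Optimality

In this section, we prove that the ratio in Theorem 1 cannot be improved, and then evaluate it.

### 4.1 Hardness of Approximation

A *projection game* consists of a bipartite multigraph with sides $U,V$, edge multiset $G$ and no isolated vertices, together with alphabets $A,A'$ and a map $\pi_g:A'\to A$ for each edge $g$. A labeling assigns labels in $A$ to $U$ and labels in $A'$ to $V$. It satisfies $g=(u,v)$ if $\pi_g$ sends the label of $v$ to that of $u$. The value of the game is the largest fraction of edges that a labeling satisfies.

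We use two known results.

- **Label Cover** (Arora et al., 1998; Raz, 1998). For every $\zeta>0$, there are fixed alphabets for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.
- **Unique Games** (conjectured by Khot, 2002; proved in the preprint OpenAI, 2026). The same holds when every $\pi_g$ is a bijection.

The second result is needed only when $\beta>0$.

**Theorem 3.** Fix $d\ge1$, rational $\alpha,\beta$ as in Definition 1, $B\ge1$ and $\epsilon>0$. Consider instances consisting of a set $E$ of overlap at most $d$, an explicitly given function $f\in\mathcal F(\alpha,\beta)$ with values in $[0,1]$, and an integer $l$, where $l,L,D$ are polynomially bounded. It is NP-hard to distinguish between:

1. $\mathrm{OPT}_l\ge1-\epsilon$;
2. $f(\mathbf x)\le1-e^{-B\alpha\kappa}+\epsilon$ for all $\mathbf x\in B\cdot\mathcal P$.

With $B=1$, Theorems 1 and 3 show that $\rho(\alpha,\beta,d)$ is the exact polynomial-time threshold, unless P = NP. This is true both relative to $\mathrm{OPT}_l$ and relative to $\mathrm{OPT}$ with the additive error in (3). With $B=1/(1-\sigma)$, Theorem 3 and Theorem 4 below show that constant slack cannot remove the factor $\log d$ in Theorem 2.

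**Construction.** Fix a small rational $\eta>0$. By Lemma 1, there is a rational, finitely supported $\mu$ with

$$h_\mu(r)\le(\kappa+\eta)r\quad\text{for all }r\ge0.\tag{4}$$

Given a game, create one coordinate for every tuple

$$i=(u,\ a,\ (t,\mathbf p),\ g_1,\dots,g_d,\ a_1,\dots,a_d).$$

Here $u\in U$, $a\in A$, the pair $(t,\mathbf p)$ is an atom of $\mu$, each $g_k=(u,v_k)$ is an edge at $u$, and $\pi_{g_k}(a_k)=a$.

Let $\nu(v)=\deg(v)/|G|$. For each $(v,a')\in V\times A'$, create a point of $E$ whose $i$-th entry is

$$\frac1{\nu(v)}\sum_{k:\,(v_k,a_k)=(v,a')}p_k.$$

The overlap is at most $d$. Write the weight of this point in a combination as $\nu(v)w(v,a')$. Then $B\cdot\mathcal P$ consists of the vectors

$$x_i=\sum_{k=1}^dp_k\,w(v_k,a_k),\qquad w\ge0,\qquad\sum_v\nu(v)\sum_{a'}w(v,a')=B.\tag{5}$$

Define

$$z_{u,a}(\mathbf x)=\mathbb E_{(t,\mathbf p),\,g_1,\dots,g_d}\ \max_{a_1,\dots,a_d}\varphi_t(x_i),$$

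where $(t,\mathbf p)\sim\mu$, the $g_k$ are independent uniform edges at $u$, and an empty maximum is 0. Finally, let $\psi(z)=\alpha z+(1-\alpha)(z-\eta)_+$ and

$$f(\mathbf x)=\mathbb E_u\Big[1-\prod_{a\in A}\big(1-\psi(z_{u,a}(\mathbf x))\big)\Big],\tag{6}$$

where $u$ is drawn proportionally to its degree.

The product over labels plays the role of the partition systems of Feige (1998). The initially small slope of $\psi$ is in the spirit of Harshaw et al. (2019). Mixing many scales to obtain a logarithmic gap also occurs for unique coverage (Demaine et al., 2008).

**Lemma 5.** The function (6) belongs to $\mathcal F(\alpha,0)$. If every $\pi_g$ is a bijection, it belongs to $\mathcal F(\alpha,\beta)$.

A good labeling supplies all $d$ shares of a coordinate together. In a game of small value, two substantial weights rarely meet in one coordinate. Each weight then acts alone, and (4) bounds what it earns.

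**Remark 2.** For $\alpha=1$ and $\beta=0$, the ramps in the construction can be replaced by the indicator of $x_i\ge1$. This only lowers $f$, and the proof of case 1 is unchanged. Expanding the product in (6) over independent choices for each $a$ then gives a weighted coverage function, in which coordinate $i$ covers a fixed set once $x_i\ge1$. Hence the same threshold relative to $\mathrm{OPT}_l$ holds already for weighted generalized maximum coverage.

### 4.2 Value of the Threshold

Define

$$\Lambda_d=\inf_{\xi>1}\frac{(\xi+d-1)\ln\xi}{\xi-1}.$$

**Theorem 4.** For all $d\ge1$ and $b\in[0,1]$,

$$\kappa_d(0)=\frac1{\Lambda_d},\qquad\max\Big\{b,\frac1{\Lambda_d}\Big\}\le\kappa_d(b)\le\min\Big\{1,\,2b+\frac2{\Lambda_d}\Big\},\qquad\lim_{d\to\infty}\kappa_d(b)=b.$$

Moreover, $\Lambda_1=1$, $\Lambda_2=2$, and $\ln d\le\Lambda_d\le\ln d+\ln\ln d+1+o(1)$.

For monotone submodular functions, this gives the following rounded values.

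| Overlap $d$ | 1 | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\Lambda_d$ | 1 | 2 | 2.746 | 3.219 | 4.560 | 7.459 |
| $\rho(1,0,d)$ | 0.632 | 0.393 | 0.305 | 0.267 | 0.197 | 0.125 |

Theorem 4 follows from an extremal fact about random partitions of 1.

**Lemma 6.** For a random $\mathbf p\in\Delta_d$, let $N(s)=\mathbb E|\{k:p_k\ge s\}|$. Then $\sup_{s>0}sN(s)\ge1/\Lambda_d$, and some distribution attains equality.

Lemma 6 is known in another form: $\Lambda_d$ is the sharp constant for merging $d$ dependent p-values by their harmonic mean (Vovk & Wang, 2020). We include a proof, which uses the dual bound of Embrechts and Puccetti (2006) and the coupling of Wang and Wang (2011).

## 5 Conclusion

We have determined the approximation threshold of monotone continuous maximization over convex hulls in terms of the two submodularity ratios and the overlap of the vertices. Diminishing returns are unnecessary for a constant ratio whenever the overlap is bounded, and the loss is only logarithmic in the overlap.

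Two questions remain. We have no closed form for $\kappa_d(b)$ when $d\ge2$ and $0<b<1$. We also do not know how far the exponent $H$ in the running time can be reduced.

## References

Alon, N., Gamzu, I., and Tennenholtz, M. Optimizing budget allocation among channels and influencers. *WWW*, 2012.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 45(3), 1998.

Bian, A., Mirzasoleiman, B., Buhmann, J., and Krause, A. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.

Chen, L., Zhang, M., Hassani, H., and Karbasi, A. Black box submodular maximization: Discrete and continuous settings. *AISTATS*, 2020.

Demaine, E., Feige, U., Hajiaghayi, M., and Salavatipour, M. Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.*, 38(4), 2008.

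Embrechts, P. and Puccetti, G. Bounds for functions of dependent risks. *Finance and Stochastics*, 10, 2006.

Feige, U. A threshold of ln n for approximating set cover. *JACM*, 45(4), 1998.

Feldman, M. and Karbasi, A. Continuous submodular maximization: Beyond DR-submodularity. *NeurIPS*, 2020.

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

Hassani, H., Soltanolkotabi, M., and Karbasi, A. Gradient methods for submodular maximization. *NIPS*, 2017.

Khot, S. On the power of unique 2-prover 1-round games. *STOC*, 2002.

Nemhauser, G., Wolsey, L., and Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14, 1978.

Niazadeh, R., Roughgarden, T., and Wang, J. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. *NeurIPS*, 2018.

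OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

Pedramfar, M. and Aggarwal, V. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

Soma, T., Kakimura, N., Inaba, K., and Kawarabayashi, K. Optimal budget allocation: Theoretical guarantee and efficient algorithm. *ICML*, 2014.

Sviridenko, M. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 32(1), 2004.

Vovk, V. and Wang, R. Combining p-values via averaging. *Biometrika*, 107(4), 2020.

Wang, B. and Wang, R. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 102, 2011.

Zhang, Y., Qian, C., and Tang, K. Maximizing monotone DR-submodular continuous functions by derivative-free optimization. arXiv:1810.06833, 2018.

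Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

---

# Supplementary Material

## A Detailed Proofs in Section 2

**Proof of Lemma 1.** The function $h_\mu$ is continuous by dominated convergence. Each ramp is convex on $[0,1]$ and vanishes at 0, so $h_\mu(r)/r$ is nondecreasing on $(0,1]$. Some share is at least $1/d$, so $h_\mu(d)/d\ge1/d$. For $r>d^2$, we have $h_\mu(r)/r\le d/r<1/d$. The first claim follows.

For the second, round $(t,\mathbf p)$ to a point of $[0,1)\times\Delta_d$ with denominator $N$, moving each entry by at most $1/N$. The map $(t,s)\mapsto\varphi_t(s)$ is continuous. Hence, for each fixed $(t,\mathbf p)$, the change in $\sum_k\varphi_t(rp_k)$ tends to 0 as $N\to\infty$, uniformly for $r\in[1,d^2]$. This change is at most $d$, so by dominated convergence the change in $h_\mu$ also tends to 0 uniformly on that interval. Finally, perturb the finitely many probabilities to rational ones. ∎

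## B Detailed Proofs in Section 3

### B.1 Detailed Proofs in Section 3.1

**Proof of Lemma 2.** We may assume $0,1\in S$. Fix $i$ and let $c=c_i(\mathbf z,\mathbf y)$. Put $\mathbf w'=\mathbf z+\mathbf y^{<i}$, and let $\mathbf w$ be any vector with $\mathbf z\le\mathbf w\le\mathbf w'$. Define

$$g(s)=f(\mathbf w'+sy_i\boldsymbol\chi_i)-f(\mathbf w'),\qquad G(s)=f(\mathbf w+sy_i\boldsymbol\chi_i)-f(\mathbf w).$$

We construct $\mu_i$, independent of $\mathbf w$, such that

$$G(s)\ge\alpha c\,\mathbb E_{t\sim\mu_i}\varphi_t(s)\quad\text{for }s\in S.\tag{7}$$

The lemma follows by taking $\mathbf w=\mathbf z+(\mathbf s\odot\mathbf y)^{<i}$ and $s=s_i$, and summing over $i$. If $c=0$, any $\mu_i$ works, so assume $c=g(1)>0$.

Since $w_i=w'_i$, inequality (1) gives

$$G(s')-G(s)\ge\alpha\big(g(s')-g(s)\big)\quad\text{for }s\le s'.\tag{8}$$

Let $\tilde g$ be the largest convex function on $[0,1]$ that is at most $g$ on $S$. It is nonnegative and piecewise linear, and it agrees with $g$ at 0, at 1 and at its breakpoints. Let $[s_*,1]$ be its last linear piece. The slope of this piece is

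$$M=\frac{g(1)-g(s_*)}{1-s_*}\ge c.$$

We claim that $G(s)\ge\beta Ms$ on $S$. First let $0<s\le s_*$, and let $N$ be a positive integer. Then $G(s)$ is a sum of $N$ increments with step $(s/N)y_i\boldsymbol\chi_i$, each starting below $\mathbf w'+s_*y_i\boldsymbol\chi_i$. By monotonicity, $g(1)-g(s_*)$ is at most a sum of $N'=\lceil N(1-s_*)/s\rceil$ increments with the same step, each starting at or above that point. Applying (2) to every pair of increments and averaging yields

$$G(s)/N\ge\beta\big(g(1)-g(s_*)\big)/N'.$$

Letting $N\to\infty$ gives $G(s)\ge\beta Ms$. For $s\in S$ with $s>s_*$, inequality (8) and $g(s)\ge\tilde g(s)$ give

$$G(s)\ge G(s_*)+\alpha M(s-s_*)\ge\beta Ms.$$

This proves the claim.

By (8), we also have $G\ge\alpha g\ge\alpha\tilde g$ on $S$. Thus $G\ge\alpha\hat g$ on $S$, where

$$\hat g(s)=\max\big\{\tilde g(s),\ \min\{bM,c\}\,s\big\}.$$

If $bM\ge c$, then $\hat g(s)=cs=c\varphi_0(s)$, and (7) holds with $t=0$.

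Otherwise $b<1$. The function $\hat g$ is convex and piecewise linear, its first slope is at least $bM$, and its last slope is $M$. Its right derivative is therefore $bM+(1-b)MF(s)$, where $F$ is the distribution function of a finitely supported law on $[0,1)$. Integrating gives

$$\hat g(s)=M\,\mathbb E_{t\sim F}\big[bs+(1-b)(s-t)_+\big].$$

This is a nonnegative combination of ramps. Every ramp equals 1 at $s=1$, so the coefficients sum to $\hat g(1)=c$. Dividing them by $c$ gives $\mu_i$. ∎

**Proof of Lemma 3.** Let $C=f(\mathbf z+\mathbf y)-f(\mathbf z)$. We may assume $C>0$. Put $p_{ij}=v_{ji}/y_i$ if $y_i>0$, and $p_{ij}=0$ otherwise. When $y_i>0$, the nonzero $p_{ij}$, padded with zeros, form a vector $\mathbf p_i\in\Delta_d$.

Let $R$ be the set of multiples of $1/q$ in $[1,d^2]$. Apply Lemma 2 with $S$ consisting of all numbers $\min\{1,rp_{ij}\}$ for $r\in R$. Define $\mu$ by drawing $i$ with probability $c_i(\mathbf z,\mathbf y)/C$, drawing $t\sim\mu_i$, and returning $(t,\mathbf p_i)$.

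The $i$-th entry of $r\mathbf v_j$ is at least $\min\{1,rp_{ij}\}y_i$. Hence monotonicity and Lemma 2 give, for every $r\in R$,

$$\sum_j\big(f(\mathbf z+r\mathbf v_j)-f(\mathbf z)\big)\ge\alpha\sum_ic_i(\mathbf z,\mathbf y)\,\mathbb E_{t\sim\mu_i}\sum_j\varphi_t(rp_{ij})=\alpha C\,h_\mu(r).$$

By Lemma 1, some $r_0\in[1,d^2]$ has $h_\mu(r_0)\ge\kappa r_0$. Round $r_0$ up to $r\in R$, so that $r\le r_0(1+1/q)$. Since $h_\mu$ is nondecreasing, $h_\mu(r)\ge\kappa rq/(q+1)$. ∎

**Proof of Lemma 4.** Write $c_i=c_i(\mathbf 0,\mathbf x)$. For each of the subsets $Q$, let $I(Q)$ be the set of coordinates $i$ with $e_{ji}>0$ for some $j\in Q$. Each coordinate lies in at most $d$ of the sets $I(Q)$. Therefore some $Q$ has $\sum_{i\in I(Q)}c_i\le df(\mathbf x)/N$.

Let $\mathbf x''$ be $\mathbf x$ with the entries in $I(Q)$ set to zero. Then $\mathbf x''\le\mathbf x-\sum_{j\in Q}\lambda_j\mathbf e_j$. Restore those entries in increasing order of index. Just before entry $i$ is restored, the current vector is at least $\mathbf x^{<i}$ and has $i$-th entry zero. By (1), the gain is at most $c_i/\alpha$. Hence $f(\mathbf x)-f(\mathbf x'')\le df(\mathbf x)/(\alpha N)$, and monotonicity completes the proof. ∎

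**Proof of Theorem 1.** There are at most $(ml+1)^H$ starting points. Each has at most $ql$ iterations, and each iteration uses $O(mql)$ values.

Let $\mathbf x^\circ=\sum_jk_j\mathbf e_j/l$ attain $\mathrm{OPT}_l$, with $k_1\ge k_2\ge\cdots$. If at most $H$ of the $k_j$ are nonzero, then $\mathbf x^\circ$ is a starting point and we are done.

Otherwise, split $[H]$ into $\lceil d/(\alpha\epsilon)\rceil$ consecutive blocks of size $d^2$. By Lemma 4, deleting some block $Q$ leaves a vector $\mathbf x'$ with $f(\mathbf x')\ge(1-\epsilon)\mathrm{OPT}_l$. Let $J$ be the nonempty set of indices after $Q$ with $k_j>0$. Put

$$\mathbf v_j=k_j\mathbf e_j/l,\qquad\mathbf y=\sum_{j\in J}\mathbf v_j,\qquad W=\sum_{j\in J}k_j,\qquad\gamma=\frac{q\,\alpha\kappa}{q+1}.$$

Consider the run starting at $\mathbf x'-\mathbf y$, which uses only the indices before $Q$. Its initial budget is

$$K=qW+q\sum_{j\in Q}k_j\ge qW+qd^2\max_{j\in J}k_j.$$

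Suppose that fewer than $qW$ units have been spent, and let $\mathbf z$ be the current point. Take $r$ from Lemma 3. For $j\in J$, the jump $r\mathbf v_j$ costs $rqk_j$ units. This is a positive integer not exceeding $qd^2k_j$, so the jump is available in line 4.

These jumps cost $rqW$ units in total, and $\mathbf z+\mathbf y\ge\mathbf x'$. By Lemma 3, the chosen jump therefore gains at least $\gamma(f(\mathbf x')-f(\mathbf z))/(qW)$ per unit. If it uses $k$ units, it multiplies $(f(\mathbf x')-f(\mathbf z))_+$ by at most $e^{-\gamma k/(qW)}$.

Once $qW$ or more units have been spent, the value is at least $(1-e^{-\gamma})f(\mathbf x')$, and it never decreases afterwards. By concavity,

$$1-e^{-\gamma}\ge\frac q{q+1}(1-e^{-\alpha\kappa})\ge(1-\epsilon)\rho(\alpha,\beta,d).$$

Since $(1-\epsilon)^2\ge1-2\epsilon$, the theorem holds. ∎

### B.2 Detailed Proofs in Section 3.2

**Proof of Theorem 2.** Lemma 2 with $S=\{0,1\}$ and monotonicity give, for all nonnegative $\mathbf z,\mathbf u,\mathbf w$,

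$$f(\mathbf z+\mathbf u)-f(\mathbf z)\ge\alpha\sum_{i:\,u_i\ge w_i}c_i(\mathbf z,\mathbf w).\tag{9}$$

For $y_i>0$, let $p_{ij}=\lambda_je_{ji}/y_i$ be the share of vertex $j$. The vertices with $e_{ji}<y_i$ have total share at most $1-\sigma$. Under the first hypothesis, this holds because each such share is at most $\lambda_j$. Under the second, $y_i\le1$, so these shares are all zero.

Let $I$ be the set of coordinates with $y_i>0$ in which the vertices with $e_{ji}\ge4y_i$ have total share at least $\sigma/2$. Number the coordinates so that $I$ comes first. Let $\mathbf y'$ agree with $\mathbf y$ on $I$ and vanish elsewhere.

*The best vertex.* If $i\notin I$ and $y_i>0$, the vertices with $y_i\le e_{ji}<4y_i$ have total share at least $\sigma/2$. Their weights $\lambda_j$ thus sum to at least $\sigma/8$. By (9),

$$\max_jf(\mathbf e_j)\ge\sum_j\lambda_jf(\mathbf e_j)\ge\frac{\alpha\sigma}8\sum_{i\notin I}c_i(\mathbf 0,\mathbf y)=\frac{\alpha\sigma}8\big(f(\mathbf y)-f(\mathbf y')\big).\tag{10}$$

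*The greedy run.* Let $\Gamma=1+\lceil\log_2(4d/\sigma)\rceil$, so that $3\le\Gamma\le\log_2(16d/\sigma)$. Consider the pairs $(j,r)$ with $r\in\{1,2,4,\dots,2^{\Gamma-1}\}$ and $0<r\lambda_j\le1/2$. All jumps $r\lambda_j\mathbf e_j$ are available while the weight spent is below $1/2$.

Fix $i\in I$. The vertices with $e_{ji}\ge4y_i$ and $p_{ij}\ge\sigma/(4d)$ have total share at least $\sigma/4$. For such a vertex, let $r\ge1$ be the least power of two with $rp_{ij}\ge1$. Then

$$r\le2^{\Gamma-1},\qquad\frac1r>\frac{p_{ij}}2,\qquad r\lambda_j<\frac{2y_i}{e_{ji}}\le\frac12,\qquad r\lambda_je_{ji}\ge y_i.$$

Hence (9) gives, at the current point $\mathbf z$,

$$\sum_{(j,r)}\frac1r\big(f(\mathbf z+r\lambda_j\mathbf e_j)-f(\mathbf z)\big)\ge\frac{\alpha\sigma}8\sum_{i\in I}c_i(\mathbf z,\mathbf y')\ge\frac{\alpha\sigma}8\big(f(\mathbf y')-f(\mathbf z)\big).$$

The corresponding weighted cost is $\sum_{(j,r)}\lambda_j\le\Gamma$. The chosen jump therefore gains at least $\frac{\alpha\sigma}{8\Gamma}(f(\mathbf y')-f(\mathbf z))$ per unit weight. As in the proof of Theorem 1, the run ends with value at least

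$$\big(1-e^{-\alpha\sigma/(16\Gamma)}\big)f(\mathbf y')\ge\frac{\alpha\sigma}{17\Gamma}f(\mathbf y').$$

Together with (10), this gives $\alpha\sigma f(\mathbf y)\le(17\Gamma+8)f(\mathbf x)\le20\Gamma f(\mathbf x)$. ∎

**Proof of Proposition 1.** Take a graph on $[m]$, and let $n=d=m$. Set $e_{ji}=2$ if $i=j$, set $e_{ji}=0$ if $i$ and $j$ are adjacent, and set $e_{ji}=1$ otherwise. A convex combination with weights $\lambda_j$ has

$$x_i=1+\lambda_i-\sum_{j\text{ adjacent to }i}\lambda_j.$$

Let $f(\mathbf x)=\sum_i\min\{1,m(x_i-1)_+\}$. This function is monotone and separable, and hence submodular.

Uniform weights on an independent set $I$ give $f(\mathbf x)\ge|I|$. Conversely, $\{i:x_i>1\}$ is independent, because two adjacent members would each have larger weight than the other. Its size is at least $f(\mathbf x)$.

Thus any approximation ratio transfers to Maximum Independent Set. For that problem, achieving the ratio $m^{-1+\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman, 2007). ∎

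## C Detailed Proofs in Section 4

### C.1 Detailed Proofs in Section 4.1

**Proof of Lemma 5.** The slopes of $\psi$ lie in $[\alpha,1]$, and $0\le\psi(z)\le z\le1$ on $[0,1]$. Thus $f$ is monotone, $f(\mathbf 0)=0$, and $f\le1$.

Fix $\mathbf x\le\mathbf y$ and a coordinate $i$. This coordinate occurs in exactly one maximum of exactly one $z_{u,a}$. Let $\delta_x$ and $\delta_y$ be the increases of that $z_{u,a}$ when $s\boldsymbol\chi_i$ is added to $\mathbf x$ and to $\mathbf y$.

The increase of $\psi(z_{u,a})$ is at least $\alpha\delta_x$ at $\mathbf x$ and at most $\delta_y$ at $\mathbf y$. In (6), it is multiplied by the probability of $u$ and by the product over the other labels. That product is at least as large at $\mathbf x$ as at $\mathbf y$. It therefore suffices to show $\delta_x\ge\delta_y$ for (1), and $\delta_x\ge b\delta_y$ for (2).

Suppose that $x_i=y_i$. The difference $\max\{\varphi_t(x_i+s),c\}-\max\{\varphi_t(x_i),c\}$ is nonincreasing in $c$. Taking $c$ to be the maximum of the other terms gives $\delta_x\ge\delta_y$.

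If all maps are bijections, each maximum has a single term. For almost all $s_1\le s_2$, a ramp satisfies $\varphi_t'(s_1)\ge b\,\varphi_t'(s_2)$. Integrating gives $\delta_x\ge b\delta_y$ without any assumption that $x_i=y_i$. ∎

**Proof of Theorem 3.** Let $M\ge1$ bound the slopes of the ramps in the support of $\mu$. Choose $\tau\in(0,\eta/(2M)]$ so small that all these ramps are linear on $[0,\tau]$. Put

$$\delta=\frac{\eta}{2dM},\qquad C=\frac{2B}{\eta\delta},\qquad\zeta=\frac{\eta\delta\tau}{2C}.$$

These constants do not depend on the game. Start from Label Cover with parameter $\zeta$ if $\beta=0$, and from Unique Games otherwise.

By Lemma 5, $f\in\mathcal F(\alpha,\beta)$. The construction has polynomial size, and $f$ can be evaluated in polynomial time. We may take $L=|A|M$, $D=\sqrt n\,|G|$ and $l=|G|$.

*Completeness.* Suppose that a labeling satisfies at least a $1-\zeta$ fraction of the edges. Let $w(v,\cdot)$ be the indicator of the label of $v$. The weights $\nu(v)$ are multiples of $1/l$ with sum 1, so (5) defines a lattice point $\mathbf x$.

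Let $q_u$ be the fraction of satisfied edges at $u$, and let $a$ be the label of $u$. If $g_1,\dots,g_d$ are all satisfied, the corresponding maximum in $z_{u,a}$ contains a coordinate equal to 1. Hence $z_{u,a}\ge q_u^d\ge1-d(1-q_u)$. Since $\psi(z)\ge z-\eta$,

$$f(\mathbf x)\ge1-d\zeta-\eta\ge1-2\eta.$$

*Soundness.* Suppose that the game has value at most $\zeta$, and take $\mathbf x$ and $w$ as in (5). Let $W_v=\sum_{a'}w(v,a')$. For fixed $u$, draw a uniform edge $g=(u,v)$ at $u$, and set

$$Z_a=\sum_{a':\,\pi_g(a')=a}w(v,a'),\qquad B_u=\sum_a\mathbb EZ_a=\mathbb E[W_v\mid u].$$

Then $\mathbb E_uB_u=B$. Call $u$ *bad* if $\Pr[Z_a>\tau]>\delta$ for some $a$.

We first show that $u$ is bad with probability at most $2\eta$. Give each bad $u$ a label that witnesses its badness. Give each $v$ with $W_v>0$ the label $a'$ with probability $w(v,a')/W_v$. Label all other vertices arbitrarily.

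Let $u$ be bad with label $a$, and suppose that $B_u\le B/\eta$. Markov's inequality gives $\Pr[W_v>C\mid u]\le\delta/2$. So at least a $\delta/2$ fraction of the edges at $u$ have both $Z_a>\tau$ and $W_v\le C$. Each such edge is satisfied with probability $Z_a/W_v\ge\tau/C$.

Since the game has value at most $\zeta$, these vertices $u$ have total probability at most $2C\zeta/(\delta\tau)=\eta$. Also $\Pr[B_u>B/\eta]\le\eta$, which gives the bound $2\eta$.

Now fix a vertex $u$ that is not bad, and a label $a$. Let $Y_1,\dots,Y_d$ be the independent copies of $Z_a$ given by $g_1,\dots,g_d$. By (5), every coordinate in the corresponding maximum is at most $\sum_kp_kY_k$. Thus

$$z_{u,a}\le\mathbb E\,\varphi_t\Big(\sum_kp_kY_k\Big)\le d\delta+M\tau\le\eta,\tag{11}$$

where the second inequality separates the event that some $Y_k$ exceeds $\tau$.

We also have the pointwise inequality

$$\varphi_t\Big(\sum_kp_kY_k\Big)\le\sum_k\varphi_t(p_kY_k)+M\sum_k\mathbf 1[Y_k>\tau]\sum_{k'\ne k}p_{k'}Y_{k'}.$$

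If all $Y_k\le\tau$, it follows from linearity on $[0,\tau]$. Otherwise, it follows from the Lipschitz bound at $p_kY_k$ for any $k$ with $Y_k>\tau$.

The $Y_k$ are independent of each other and of $(t,\mathbf p)$. Taking expectations and using (4), we obtain

$$z_{u,a}\le\mathbb E\,h_\mu(Z_a)+Md\delta\,\mathbb EZ_a\le(\kappa+2\eta)\,\mathbb EZ_a.\tag{12}$$

By (11), $\psi(z_{u,a})=\alpha z_{u,a}\le\eta$. Since $1-s\ge e^{-s/(1-\eta)}$ for $s\in[0,\eta]$, inequality (12) gives

$$1-\prod_a\big(1-\psi(z_{u,a})\big)\le1-\exp\Big(-\frac{\alpha(\kappa+2\eta)B_u}{1-\eta}\Big).$$

The bad vertices contribute at most $2\eta$ to (6). By Jensen's inequality,

$$f(\mathbf x)\le2\eta+1-\exp\Big(-\frac{\alpha(\kappa+2\eta)B}{1-\eta}\Big).$$

Choosing $\eta$ small enough in terms of $\epsilon$ and $B$ proves the theorem. ∎

### C.2 Detailed Proofs in Section 4.2

Let

$$\Lambda_d(\xi)=\frac{(\xi+d-1)\ln\xi}{\xi-1}=\ln\xi+\frac{d\ln\xi}{\xi-1}.$$

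For $\xi>1$, we have $\ln\xi>2(\xi-1)/(\xi+1)>(\xi-1)/\xi$. Together with the limit $\Lambda_d(\xi)\to d$ as $\xi\to1$, this gives $\Lambda_1=1$ and $\Lambda_2=2$.

We use the following theorem of Wang and Wang (2011). Suppose that a distribution has a monotone density on $[\theta,T]$, and that its mean lies in $[\theta+(T-\theta)/d,\ T-(T-\theta)/d]$. Then there are $d$ random variables, each with this distribution, whose sum is constant.

**Proof of Lemma 6.** For $\xi>1$, put $\theta=1/(\xi+d-1)$ and $T=\xi\theta$. Then

$$T+(d-1)\theta=1,\qquad\Lambda_d(\xi)=\frac{\ln(T/\theta)}{T-\theta}.$$

*Lower bound.* Every $\mathbf p\in\Delta_d$ satisfies

$$\sum_k(\min\{p_k,T\}-\theta)_+\ge T-\theta.$$

This is clear if some $p_k\ge T$. Otherwise, the sum is at least $1-d\theta=T-\theta$. Taking expectations gives

$$T-\theta\le\int_\theta^TN(s)\,ds\le\ln(T/\theta)\,\sup_ssN(s).$$

Optimizing over $\xi$ proves the bound.

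*Attainment.* The case $d=1$ is trivial. For $d=2$, take $\theta=T=1/2$.

For $d\ge3$, consider the function $(\xi-1)(\xi+d-1)-d\xi\ln\xi$. It is negative at $\xi=d-1$, because $\ln(d-1)>2(d-2)/d$, and it is positive for large $\xi$. Take a root $\xi>d-1$ and the corresponding $\theta,T$. The equation for the root says that $\Lambda_d(\xi)=1/(d\theta T)$. Thus, for every $d\ge2$,

$$\theta\le\frac1{2(d-1)},\qquad d\theta T\le\frac1{\Lambda_d}.$$

We construct $X_1,\dots,X_d$ with sum at least 1, each distributed as $\theta T/\omega$ for $\omega$ uniform on $(0,1)$. We mix two cases.

With probability $d\theta$, draw $\omega$ uniformly from $(0,\theta)$. Give a uniformly random position the value $\theta T/\omega$, and give all other positions the value $\theta T/(1-(d-1)\omega)$. Their sum is

$$\frac{\theta T}{\omega(1-(d-1)\omega)}\ge1,$$

because the denominator increases on $(0,\theta]$ and equals $\theta T$ at $\theta$.

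The other case has probability $T-\theta$, and occurs only for $d\ge3$. For $\omega$ uniform on $(\theta,T)$, the variable $\theta T/\omega$ has a decreasing density on $[\theta,T]$. Its mean is

$$\theta T\Lambda_d(\xi)=1/d=\theta+(T-\theta)/d.$$

By the theorem above, we can draw $d$ variables with this distribution and sum 1.

For each position, the denominator is uniform on $(0,\theta)$, $(\theta,T)$ or $(T,1)$, with respective probabilities $\theta$, $T-\theta$ and $(d-1)\theta=1-T$. It is therefore uniform on $(0,1)$, as required.

Set $p_k=X_k/\sum_{k'}X_{k'}\le X_k$. Then $N(s)\le d\theta T/s\le1/(\Lambda_ds)$ for all $s>0$. ∎

**Proof of Theorem 4.** Every ramp satisfies $\varphi_t(s)\ge\mathbf 1[s\ge1]$. Hence $h_\mu(1/s)\ge N(s)$, and Lemma 6 gives $\kappa_d(b)\ge1/\Lambda_d$. Also $\varphi_t(s)\ge bs$ on $[0,1]$, so $h_\mu(1)\ge b$ and $\kappa_d(b)\ge b$. Taking $t=0$ gives $h_\mu(r)\le r$, so $\kappa_d(b)\le1$.

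Next fix $t\in(0,1)$, and draw $\mathbf p$ from the extremal distribution of Lemma 6. We have

$$\big(1-(1-b)t\big)\varphi_t(s)\le bs+(1-b)\int_t^1\mathbf 1[s\ge v]\,dv.$$

Substitute $s=rp_k$, sum over $k$, take expectations, and use $N(v/r)\le r/(\Lambda_dv)$. This gives

$$\kappa_d(b)\le\frac{b+(1-b)\ln(1/t)/\Lambda_d}{1-(1-b)t}.\tag{13}$$

For $b=0$, letting $t\to1$ yields $\kappa_d(0)\le1/\Lambda_d$. For any $b$, taking $t=1/2$ yields $\kappa_d(b)\le2b+2/\Lambda_d$.

It remains to consider large $d$. If $\xi\ge d$, then $\Lambda_d(\xi)\ge\ln\xi\ge\ln d$. If $1<\xi<d$, then $\Lambda_d(\xi)\ge d\ln d/(d-1)\ge\ln d$, because $\ln\xi/(\xi-1)$ is decreasing. Taking $\xi=d\ln d$ gives $\Lambda_d\le\ln d+\ln\ln d+1+o(1)$.

Finally, let $d\to\infty$ and then $t\to0$ in (13). Together with $\kappa_d(b)\ge b$, this shows that $\kappa_d(b)\to b$. ∎
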